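# When Does a Stronger Signal Help? Ordering Rotationally Invariant Noise in Spiked Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudeja, Liu and Ma found the smallest error attainable by iterative algorithms when a rank-one signal is observed in rotationally invariant noise. We ask how this error depends on the noise and on the signal strength. The answer is governed by the planar domain swept out by the Stieltjes transform of the noise. Our class of spectra contains all unimodal Hölder densities of compact support, and the spectra of all convex polynomial potentials. In this class, one noise is harder than another for every finite-rank signal, prior and iteration budget if and only if its domain lies inside that of the other. For convex polynomial potentials, the same condition is necessary and sufficient for ordering the Bayes risks, up to an arbitrarily weak side channel. It follows that a stronger signal always helps exactly when the Hilbert transform of the noise density, divided by the density, is nondecreasing. This holds for log-concave densities, but fails for an even convex sextic potential. Without the restriction on the spectrum, monotonicity can fail already in rank one, for every nondegenerate prior and between any two signal strengths.

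## 1 Introduction

We study the estimation of vectors $x_1,\dots,x_r\in\mathbb R^N$, the columns of a matrix $X$, from the spiked observation

$$Y=\frac1N X\Theta X^\top+W,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_r),\quad \theta_i>0. \tag{1}$$

The rank $r$ is fixed, $N\to\infty$, and $W$ is a symmetric noise matrix.

**Gaussian Noise.** If $W$ is a Gaussian Wigner matrix, the problem gets harder as the variance grows and easier as $\Theta$ is scaled up. The reason is that the statistician can always add more Gaussian noise.

**Rotationally Invariant Noise.** Now let $W$ have Haar eigenvectors and a general limiting spectrum $\mu$. Much is known for each fixed $\mu$ and $\Theta$.

- *Algorithms.* Spectral estimators were analyzed in [2], and approximate message passing (AMP) in [3, 4]. For $r=1$, Dudeja, Liu and Ma [1] constructed an orthogonal AMP (OAMP) algorithm that has the smallest error in a broad class after any given number of iterations. A rectangular version appears in [5].
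- *Information-theoretic limits.* Replica predictions for the Bayes risk were derived in [6, 7, 8].

These works leave two basic questions open. When is one noise harder than another? Does a stronger signal always help?

The Gaussian argument does not extend. Weakening the signal by a factor $c<1$ amounts to replacing $W$ by $W/c$, which in general is not $W$ plus independent noise. The formulas of [1] do not settle the matter either. They involve $|1-\theta S_\mu|^2$, where $S_\mu$ is the Stieltjes transform, and this is not monotone in $\theta$.

**Our Contributions.** Let $\Omega_\mu$ be the range of $S_\mu$ off the support of $\mu$. We answer both questions for *simple* spectra (Definition 1).

- We extend the optimal error formula of [1] to finite rank (Proposition 1). We then prove that $\mu_2$ is at least as hard as $\mu_1$ for all signals exactly when $\Omega_{\mu_2}\subset\Omega_{\mu_1}$ (Theorem 1).
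- For trace ensembles with convex polynomial potentials, this inclusion holds exactly when one observation can be converted into the other, up to a vanishing error in operator norm. It also characterizes the ordering of Bayes risks (Theorem 2). The proof uses no replica formula.
- A stronger signal always helps exactly when $\Omega_\mu$ is star-shaped, which can be read off the density (Theorem 3).
- In the rank-one model of [1], an arbitrarily small increase of $\theta$ can raise the error from nearly zero to a constant. We also find the sharp bound on the loss in a single iteration (Theorem 4).

**Related Work.** The closest results we know order *design* spectra in regression, by the Lorenz order [9] or by the Stieltjes transform on the negative axis [10]. Comparing experiments through Markov kernels goes back to Blackwell [11]. For scalar location families with log-concave noise, Lehmann [12] showed that shrinking the noise helps in all monotone decision problems. Section 5 shows that log-concave matrix noise behaves differently.

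The kernel attached to a subordination function is due to Biane [13]. Univalent and starlike Stieltjes transforms, including univalence for unimodal laws, are studied by Franz, Hasebe and Schleißinger [15] in connection with monotone convolution. Our proof of Proposition 1 follows the reduction strategy of [16, 17, 1], written in a limiting Hilbert space in the spirit of [18, 19].

**Organization.** Section 2 gives definitions and Section 3 states the results. Section 4 proves Theorems 1 and 3, and Section 5 gives examples. The remaining proofs are in the appendices.

**Notation.** The symbol $\preceq$ is the positive semidefinite order, $\|\cdot\|_{\rm op}$ is the operator norm, and $\mathbb C^\pm$ are the open half-planes. Eigenvalues are listed in decreasing order. We write $\xrightarrow{W_2}$ for convergence in probability of the empirical law of the rows in the Wasserstein-2 distance. A Markov kernel $K$ acts on measures by $\nu K$ and on functions by $Kf$.

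## 2 Preliminaries

### 2.1 Signal and Noise Models

A spectrum $\mu$ is *admissible* if it is a compactly supported, Hölder continuous probability density on $\mathbb R$. Estimators may use side information $a\in\mathbb R^{N\times k}$.

**Assumption 1.** We have $(X,a)\xrightarrow{W_2}(\mathsf X,\mathsf A)$, where

$$\mathbb E[\mathsf X\mathsf X^\top]=I,\qquad 0\prec\mathbb E\operatorname{Cov}(\mathsf X\mid\mathsf A)\prec I.$$

The noise is independent of $(X,a)$ and has Haar eigenvectors. Its eigenvalues are deterministic and uniformly bounded, and their empirical law converges to an admissible $\mu$.

For $r=1$ this is the nondegenerate case of [1]. We call the law of $(\mathsf X,\mathsf A)$ the *prior*. For an $r\times r$ matrix $s\succeq0$ and an independent $\mathsf Z\sim\mathcal N(0,I)$, put

$$\mathsf{mmse}(s)=\mathbb E\operatorname{Cov}(\mathsf X\mid s\mathsf X+s^{1/2}\mathsf Z,\ \mathsf A).$$

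This matrix is positive definite, because the posterior is equivalent to the law of $\mathsf X$ given $\mathsf A$.

The *Gaussian prior* with parameter $\rho\succ0$ is $\mathsf X\sim\mathcal N(0,I)$, $\mathsf A=\mathsf X+\rho^{-1/2}\mathsf Z'$, with $\mathsf Z'$ an independent standard Gaussian vector. It has $\mathsf{mmse}(s)=(I+\rho+s)^{-1}$.

### 2.2 Spectral Measures and the Noise Domain

For a compactly supported probability measure $\mu$, let $S_\mu(z)=\int(z-\lambda)^{-1}\mu(d\lambda)$. On $L^2(\mu)$, add $\theta\ge0$ times the projection onto constants to the operator of multiplication by $\lambda$. Let $\nu_\theta$ be the spectral measure of the sum at the vector $1$. Its mean exceeds that of $\mu$ by $\theta$, and the Sherman–Morrison formula gives

$$S_{\nu_\theta}=\frac{S_\mu}{1-\theta S_\mu}. \tag{2}$$

If $\mu$ is admissible, $S_\mu$ is bounded and extends continuously from $\mathbb C^+$ to $\mathbb R$. Its boundary values are $S_\mu(\lambda)=\pi H_\mu(\lambda)-i\pi\mu(\lambda)$, where $H_\mu$ is the Hilbert transform. Lemma 1 of [1] gives

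$$\phi_\theta\,d\nu_\theta=d\mu,\qquad\text{where }\phi_\theta(\lambda)=|1-\theta S_\mu(\lambda)|^2. \tag{3}$$

**Definition 1.** The *domain* of $\mu$ is the open set $\Omega_\mu=S_\mu\big((\mathbb C\cup\{\infty\})\setminus\operatorname{supp}\mu\big)$. An admissible $\mu$ is *simple* if $\{\mu>0\}$ is an interval on which $\lambda\mapsto S_\mu(\lambda)$ is injective.

The domain contains $0$ and is symmetric about the real axis. For the semicircle law of variance $\sigma^2$, it is the disc $\{|w|<1/\sigma\}$.

**Lemma 1.** If $\mu$ is simple, then $S_\mu$ is injective off the support, and $\Omega_\mu$ is the interior of a Jordan curve. Every admissible unimodal density is simple.

*Proof.* Write the support as $[m-2d,m+2d]$ and set

$$P(\zeta)=S_\mu\big(m+d(\zeta+\zeta^{-1})\big),\qquad|\zeta|<1. \tag{4}$$

This function is analytic and extends continuously to the closed disc. It maps the two open half-circles injectively into opposite half-planes, and $P(-1)<0<P(1)$. So $P$ is injective on the circle. The first claim follows from the argument principle.

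Now let $\mu$ be unimodal, and suppose $\mu(\lambda_1)=\mu(\lambda_2)=y>0$ with $\lambda_1<\lambda_2$. Then

$$H_\mu(\lambda_2)-H_\mu(\lambda_1)=\frac{\lambda_2-\lambda_1}{\pi}\int_{\mathbb R}\frac{\mu(t)-y}{(\lambda_2-t)(t-\lambda_1)}\,dt>0,$$

since the integrand is nonnegative, and positive off the support. ∎

### 2.3 Trace Ensembles

For statements about the Bayes risk, the rows of $(X,a)$ are i.i.d. from the prior, and $W$ has density proportional to $\exp(-\frac N2\operatorname{Tr}V(W))$. The potential $V$ is a convex polynomial of degree at least two. We use the following standard facts [20, Chapter 11].

- The limiting density is $h(\lambda)\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}$ on an interval $[\lambda_-,\lambda_+]$, with $h$ a positive polynomial.
- The extreme eigenvalues converge to $\lambda_\pm$, and each moment of $\|W\|_{\rm op}$ is bounded in $N$.
- On the support, $\pi H_\mu=V'/2$. Hence $\mu$ is simple.

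On the support one also has [1, Appendix E.1]

$$\phi_\theta(\lambda)=1-\theta V'(\lambda)+\theta^2\int\frac{V'(\lambda)-V'(t)}{\lambda-t}\,\mu(dt). \tag{5}$$

## 3 Main Results

### 3.1 The Optimal Error at Finite Rank

**Definition 2.** In each iteration, an *iterative algorithm* computes finitely many vectors $\Psi(Y)f(R;a)$, where $R$ collects the vectors from earlier iterations. After $t$ iterations it returns $\hat X=\psi(R;a)\in\mathbb R^{N\times r}$, where $R$ collects all computed vectors. The functions $\Psi$ are continuous. The functions $f,\psi$ act row by row and are $C^1$ and Lipschitz. None of them depends on $N$.

Put $\Phi=\operatorname{diag}(\phi_{\theta_1},\dots,\phi_{\theta_r})$. For $\rho\succ0$ and $s\succeq0$, define

$$g_\mu(\rho)=\int(\Phi+\rho)^{-1}d\mu,\qquad \mathcal F_1(\rho)=g_\mu(\rho)^{-1}-I-\rho,\qquad \mathcal F_2(s)=\mathsf{mmse}(s)^{-1}-I-s.$$

Starting from $s_0=0$, let

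$$\rho_t=\mathcal F_2(s_{t-1}),\qquad s_t=\mathcal F_1(\rho_t),\qquad\mathcal E_t(\Theta,\mu)=\mathsf{mmse}(s_t). \tag{6}$$

**Proposition 1.** The recursion (6) is well defined. For every algorithm with $t$ iterations, $N^{-1}(\hat X-X)^\top(\hat X-X)$ converges in probability to a matrix $\succeq\mathcal E_t$. There are algorithms whose limit is arbitrarily close to $\mathcal E_t$.

Thus $v^\top\mathcal E_tv$ is the optimal error for estimating $Xv$. For $r=1$, (6) is the state evolution of the optimal OAMP algorithm of [1], whose signal-to-noise parameter is $s_t/(1+s_t)$. The proof is in Appendix A.

### 3.2 Comparing Two Noise Spectra

**Theorem 1.** Let $\mu_1$ be simple and $\mu_2$ admissible, with associated measures $\nu^1_\theta,\nu^2_\theta$. The following are equivalent.

- (a) $\Omega_{\mu_2}\subset\Omega_{\mu_1}$.
- (b) There is a Markov kernel $K$ with $\nu^1_\theta K=\nu^2_\theta$ for all $\theta\ge0$.
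- (c) $\mathcal E_t(\Theta,\mu_1)\preceq\mathcal E_t(\Theta,\mu_2)$ for every rank, $\Theta$, prior and $t$.
- (d) The inequality in (c) holds in the limit $t\to\infty$ for every rank, $\Theta$ and Gaussian prior.

When (c) holds we say that $\mu_2$ is *at least as hard as* $\mu_1$.

**Corollary 1.**

1. An admissible $\mu$ is at least as hard as the semicircle law of variance $\sigma^2$ if and only if $\sigma|S_\mu|\le1$ on $\operatorname{supp}\mu$. For simple $\mu$, the reverse comparison holds if and only if $\sigma|S_\mu|\ge1$ on $\operatorname{supp}\mu$.
2. If $\mu_2$ is at least as hard as a simple $\mu_1$, then $\operatorname{Var}\mu_2\ge\operatorname{Var}\mu_1$. Equality holds only if the two laws are translates.

In particular, Gaussian noise is not the hardest noise of a given variance. Apart from its translates, it is incomparable with every simple spectrum of that variance.

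### 3.3 Comparing Bayes Risks

Let $Y_j$ be the observation (1) with potential $V_j$ and limiting spectrum $\mu_j$. For $v\in\mathbb R^r$, $\delta\ge0$ and an independent $z\sim\mathcal N(0,I_N)$, put

$$\mathcal B^j_N(v,\delta)=\frac1N\,\mathbb E\big\|Xv-\mathbb E[Xv\mid Y_j,\ a,\ \sqrt\delta Xv+z]\big\|^2.$$

**Theorem 2.** In the setting of Section 2.3, the following are equivalent.

- (a) $\Omega_{\mu_2}\subset\Omega_{\mu_1}$.
- (b) For every rank and $\Theta$ there are randomized maps $\mathcal T_N$ with this property: for every prior, $\mathcal T_N(Y_1)$ and $Y_2$ can be coupled, given $(X,a)$, so that $\|\mathcal T_N(Y_1)-Y_2\|_{\rm op}\to0$ in probability.
- (c) For every rank, $\Theta$, prior, $v$ and $\delta>0$,
$$\limsup_{N\to\infty}\big[\mathcal B^1_N(v,\delta)-\mathcal B^2_N(v,0)\big]\le0.$$

If these fail, then $\lim\mathcal B^1_N(v,0)>\lim\mathcal B^2_N(v,0)$ for some $\Theta$, $v$ and Gaussian prior.

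The side channel in (c) can be arbitrarily weak. It matters only if the limiting risk jumps at $\delta=0$. The proof is in Appendix B.

### 3.4 Monotonicity in the Signal Strength

**Theorem 3.** For simple $\mu$, the following are equivalent.

- (a) $c\mapsto\mathcal E_t(c\Theta,\mu)$ is nonincreasing on $(0,\infty)$ for every rank, $\Theta$, prior and $t$.
- (b) $\Omega_\mu$ is star-shaped about $0$.
- (c) $H_\mu/\mu$ is nondecreasing on $\{\mu>0\}$.

For a convex polynomial potential, (c) says that $V'/\mu$ is nondecreasing. In that case it is also equivalent to the Bayes comparison of Theorem 2(c) between strengths $\Theta$ (in $Y_1$) and $c\Theta$ (in $Y_2$), for all $c<1$.

The necessity of (c) is proved with signals of large rank. The next result, proved in Appendix C, concerns rank one. Its noise is a rank-deficient Wishart matrix plus a small Wigner matrix.

**Theorem 4.** Let $r=1$ and $0<\theta<\theta'$.

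1. For every prior there is an admissible $\mu$ with $\inf_{t\ge1}[\mathcal E_t(\theta',\mu)-\mathcal E_t(\theta,\mu)]>0$.
2. Suppose $\mathsf X$ takes finitely many values. There is $c_0>0$, depending only on the prior, such that for every $\eta>0$ some admissible $\mu$ has
$$\lim_{t\to\infty}\mathcal E_t(\theta,\mu)\le\eta,\qquad\lim_{t\to\infty}\mathcal E_t(\theta',\mu)\ge c_0.$$
3. For every admissible $\mu$ and $\rho>0$,
$$\mathcal F_1(\rho;\theta')\ge\frac{\rho}{1+\rho}\,\mathcal F_1(\rho;\theta).$$
For each $\rho$, no larger factor is valid for all $\mu,\theta,\theta'$.

## 4 Proof Ideas

The error depends on the noise through a quadratic problem, whose value can only increase when a Markov kernel is applied to the spectral measures. Inclusion of domains produces such a kernel. For the converse, we show that many weak spikes together detect the shape of the domain.

### 4.1 A Variational Formula

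For $v\in\mathbb R^r$, $\rho\succ0$ and bounded Borel $\Psi:\mathbb R\to\mathbb R^r$, let

$$J_\mu(\Psi)=\sum_{i=1}^r\int(v_i-\Psi_i)^2\,d\nu_{\theta_i}+\int\Psi^\top\rho^{-1}\Psi\,d\mu. \tag{7}$$

This is a vector version of the objective in [1, Section 4.2].

**Lemma 2.** Let all spectra be admissible.

1. The minimum of $J_\mu$ is $v^\top g_\mu(\rho)v$. It is attained at the continuous function $\Psi=\rho(\Phi+\rho)^{-1}v$.
2. The maps $\mathcal F_1$ and $\mathcal F_2$ are nondecreasing, and $\mathsf{mmse}$ is nonincreasing.
3. If $g_{\mu_1}(\rho)\preceq g_{\mu_2}(\rho)$ for all $\rho\succ0$, then $\mathcal E_t(\Theta,\mu_1)\preceq\mathcal E_t(\Theta,\mu_2)$ for all priors and $t$.

*Proof.* (1) Put $y=(\Phi+\rho)^{-1}v$ and $\Psi=\rho y$, so that $v-\Psi=\Phi y$. By (3),

$$(v_i-\Psi_i)\,d\nu_{\theta_i}=y_i\,d\mu=(\rho^{-1}\Psi)_i\,d\mu.$$

So the first variation of the convex functional $J_\mu$ vanishes at $\Psi$. The value there is $\int y^\top(\Phi+\rho)y\,d\mu=v^\top g_\mu(\rho)v$.

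(2) The minimum of $\int f^\top(\Phi+\rho)f\,d\mu$ subject to $\int f\,d\mu=v$ is $v^\top g_\mu(\rho)^{-1}v$. Therefore

$$v^\top\mathcal F_1(\rho)v=\min_{\int fd\mu=v}\Big\{\int f^\top\Phi f\,d\mu-|v|^2+\int(f-v)^\top\rho\,(f-v)\,d\mu\Big\}, \tag{8}$$

which is nondecreasing in $\rho$.

For $s'\succeq0$, the channel with parameter $s+s'$ is equivalent to two independent channels with parameters $s$ and $s'$. Estimate the residual of the first linearly from the second. This gives

$$\mathsf{mmse}(s+s')\preceq\big(\mathsf{mmse}(s)^{-1}+s'\big)^{-1}, \tag{9}$$

which implies the other two claims.

(3) The hypothesis makes $\mathcal F_1$ larger for $\mu_1$ than for $\mu_2$. By part 2 and induction, the same is true of $s_t$. ∎

### 4.2 From Subordination to a Markov Kernel

**Lemma 3.** Let $\mu_1,\mu_2$ be compactly supported probability measures. Suppose $S_{\mu_2}=S_{\mu_1}\circ\omega$, where $\omega:\mathbb C^+\to\mathbb C^+$ is analytic and $\omega(iy)/(iy)\to1$ as $y\to\infty$. Then there is a weakly continuous Markov kernel $K$ with $\nu^1_\theta K=\nu^2_\theta$ for all $\theta\ge0$.

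Moreover, any Markov kernel satisfying these identities has $J_{\mu_1}(K\Psi)\le J_{\mu_2}(\Psi)$.

*Proof.* For real $\lambda$, the function $1/(\omega(z)-\lambda)$ maps $\mathbb C^+$ to $\mathbb C^-$ and is asymptotic to $1/z$ along the imaginary axis. It is therefore the Stieltjes transform of a probability measure $K(\lambda,\cdot)$, which is weakly continuous in $\lambda$.

The transform of $\nu^1_\theta K$ is $S_{\nu^1_\theta}\circ\omega$, and this equals $S_{\nu^2_\theta}$ by (2). The last claim is Jensen's inequality applied to each term of (7), using $\nu_0=\mu$. ∎

### 4.3 Detecting the Domain with Weak Spikes

**Lemma 4.** Let $\mu_1$ be simple and $\mu_2$ admissible. If $g_{\mu_1}(\rho)\preceq g_{\mu_2}(\rho)$ for every rank, $\Theta$ and $\rho\succ0$, then $\Omega_{\mu_2}\subset\Omega_{\mu_1}$.

*Proof.* Write $S_j=S_{\mu_j}$, and let $M$ bound $|S_1|$ and $|S_2|$.

*Step 1: a family of quadratic inequalities.* Take all $\theta_i<1/(2M)$. Then $\phi_{\theta_i}\ge1/4$, so (3) gives $\int\Phi^{-1}d\mu_j=I$. Hence

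$$g_{\mu_j}(\epsilon\rho)=I-\epsilon\int\Phi^{-1}\rho\,\Phi^{-1}d\mu_j+O(\epsilon^2).$$

Compare the first-order terms, let $\rho$ tend to the all-ones matrix, and evaluate at $v$. We obtain

$$\|h\circ S_2\|_{L^2(\mu_2)}\le\|h\circ S_1\|_{L^2(\mu_1)} \tag{10}$$

for every $h(w)=\sum_iv_i|1-\theta_iw|^{-2}$. The inequality extends to the closure $\mathcal C$ of this linear space in the uniform norm on $\{|w|\le M\}$.

*Step 2: the closure contains divided differences.* For a real polynomial $p$, let

$$\Delta p(w)=\frac{p(w)-p(\bar w)}{w-\bar w}.$$

This is a real-valued polynomial in $w$ and $\bar w$. We have

$$|1-\theta w|^{-2}=\sum_{n\ge0}\theta^n\,\Delta(w^{n+1}).$$

Each coefficient lies in $\mathcal C$, by induction: subtract the lower-order terms, divide by $\theta^n$, and let $\theta\downarrow0$. So (10) holds for every $h=\Delta p$.

*Step 3: polynomial bounds transfer.* Let $q$ be a real polynomial with $\kappa=\max|q|<1$ on $\overline{\Omega_{\mu_1}}$. On that set, $|\Delta(q^n)|\le n\kappa^{n-1}|\Delta q|$. We also have the identity

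$$q^n=\Delta(wq^n)-\bar w\,\Delta(q^n). \tag{11}$$

So $\Delta(q^n)$ and $\Delta(wq^n)$ both tend to $0$ uniformly on $\overline{\Omega_{\mu_1}}$. By (10) and (11), $q^n\circ S_2\to0$ in $L^2(\mu_2)$.

By continuity, $|q\circ S_2|\le1$ on $\operatorname{supp}\mu_2$. The boundary values from below are the complex conjugates, so they obey the same bound. The maximum principle gives $|q|\le1$ on $\Omega_{\mu_2}$.

*Step 4: separation.* Let $w_0\notin\overline{\Omega_{\mu_1}}$. By Lemma 1, the compact set $\overline{\Omega_{\mu_1}}\cup\{w_0,\bar w_0\}$ has connected complement. Runge's theorem gives a polynomial $q$ within $1/2$ of $0$ on $\overline{\Omega_{\mu_1}}$ and within $1/2$ of $2$ at $w_0$ and $\bar w_0$. Averaging $q(w)$ with $\overline{q(\bar w)}$ makes its coefficients real.

Step 3 now shows that $w_0\notin\Omega_{\mu_2}$. So the open set $\Omega_{\mu_2}$ lies in the interior of $\overline{\Omega_{\mu_1}}$, which is $\Omega_{\mu_1}$. ∎

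### 4.4 Proofs of the Comparison and Monotonicity Results

*Proof of Theorem 1.* Assume (a). By Lemma 1, $\omega=S_{\mu_1}^{-1}\circ S_{\mu_2}$ is well defined. It maps $\mathbb C^+$ to itself and equals $z+O(1)$ at infinity. Lemma 3 gives (b).

Lemmas 2 and 3 show that (b) implies (c), and (c) clearly implies (d).

For the Gaussian prior with parameter $\rho$, we have $\mathcal F_2\equiv\rho$. Hence $\mathcal E_t=g_\mu(\rho)$ for all $t\ge1$, and (d) implies (a) by Lemma 4. ∎

*Proof of Corollary 1.* By the maximum principle, the smallest centered disc containing $\Omega_\mu$ has radius $\max_{\operatorname{supp}\mu}|S_\mu|$. For simple $\mu$, the largest centered disc inside $\Omega_\mu$ has radius $\min_{\operatorname{supp}\mu}|S_\mu|$. This proves part 1.

For part 2, a law with mean $m$ and variance $\sigma^2$ has $1/S(z)=z-m-\sigma^2/z+O(z^{-2})$. Expanding $S_{\mu_2}=S_{\mu_1}\circ\omega$ at infinity shows that $K(0,\cdot)$ has variance $\operatorname{Var}\mu_2-\operatorname{Var}\mu_1$. If this is zero, then $K(0,\cdot)$ is a point mass and $\omega$ is a translation. ∎

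*Proof of Theorem 3.* Let $\mu_c$ be the image of $\mu$ under $\lambda\mapsto\lambda/c$. Then $S_{\mu_c}(z)=cS_\mu(cz)$. Hence $\Omega_{\mu_c}=c\,\Omega_\mu$ and $\mathcal E_t(c\Theta,\mu)=\mathcal E_t(\Theta,\mu_c)$.

By Theorem 1, (a) holds exactly when $c\,\Omega_\mu\subset\Omega_\mu$ for all $c\in(0,1)$, which is (b). The Bayes statement follows in the same way from Theorem 2, with $V_2(\lambda)=V(c\lambda)$.

It remains to compare (b) and (c). Take $P$ from (4), and let $A_\tau(\alpha)$ be a continuous branch of $\arg P(\tau e^{i\alpha})$. The classical criterion [22, Theorem 2.10] says that $\Omega_\mu$ is star-shaped exactly when $A_\tau$ is nondecreasing for every $\tau<1$.

The function $\arg(P(\zeta)/\zeta)$ is harmonic in the disc and continuous up to the boundary. So $A_\tau$ is a Poisson average of translates of $A_1$, and it converges to $A_1$ as $\tau\to1$. The criterion therefore holds exactly when $A_1$ is nondecreasing.

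For $\alpha\in(0,\pi)$ we have $\cot A_1(\alpha)=(H_\mu/\mu)(m+2d\cos\alpha)$, and the other half-circle is symmetric. This gives (c). ∎

## 5 Examples

**Log-concave densities are monotone.** An admissible log-concave density is simple by Lemma 1, and

$$\frac{\pi H_\mu(\lambda)}{\mu(\lambda)}=\int_0^\infty\Big(\frac{\mu(\lambda-t)}{\mu(\lambda)}-\frac{\mu(\lambda+t)}{\mu(\lambda)}\Big)\frac{dt}t.$$

By log-concavity, the first ratio is nondecreasing in $\lambda$ and the second is nonincreasing.

**The ensembles simulated in [1] are monotone.** In the notation of that paper, $V'/\mu$ is proportional in the quartic and pure sextic cases to

$$\frac{\gamma+\kappa\lambda^2}{\gamma+2a^2\kappa+\kappa\lambda^2}\cdot\frac{\lambda}{\sqrt{4a^2-\lambda^2}}\qquad\text{and}\qquad\frac{\lambda^4}{6b^4+2b^2\lambda^2+\lambda^4}\cdot\frac{\lambda}{\sqrt{4b^2-\lambda^2}}.$$

Both functions are odd. For $\lambda>0$, both are products of positive increasing factors.

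**Symmetry and unimodality are not enough.** Take an equal mixture of a symmetric trapezoidal density, flat on $[-1,1]$, and the triangular density on $[-\epsilon,\epsilon]$. The mixture takes the same value at $2\epsilon$ and at $1$. As $\epsilon\to0$, $H_\mu(2\epsilon)\to\infty$ while $H_\mu(1)$ stays bounded. So Theorem 3(c) fails for small $\epsilon$.

**An even convex potential is not enough.** Let

$$V(\lambda)=\frac{2\lambda^6}{75}-\frac{\lambda^4}{15}+\frac{\lambda^2}{10},\qquad V''(\lambda)=\frac{(2\lambda^2-1)^2}{5}.$$

The Stieltjes transform is $\zeta+\frac8{15}\zeta^3+\frac4{25}\zeta^5$, where $z=\zeta+\zeta^{-1}$ and $|\zeta|<1$. Indeed, on $[-2,2]$ this function has real part $V'/2$, and its imaginary part gives the probability density

$$\mu(\lambda)=\frac{(47+4\lambda^2+12\lambda^4)\sqrt{4-\lambda^2}}{150\pi}.$$

At $\lambda=1/\sqrt2$ we have $V''=0$, $V'>0$ and $\mu'/\mu=\sqrt2\,(\frac4{13}-\frac17)>0$. Hence $(V'/\mu)'<0$ there.

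This noise has an even, log-concave density on the space of symmetric matrices. Nevertheless, by Theorems 2 and 3, there is a Gaussian finite-rank signal for which scaling up the spikes strictly increases the limiting Bayes risk of some $Xv$.

## 6 Conclusion and Future Work

For simple spectra, the difficulty of rotationally invariant noise is ordered by inclusion of planar domains. Monotonicity in the signal strength corresponds to a star-shaped domain.

Three questions remain. First, Lemma 4 uses unbounded rank, and we have not characterized geometrically the spectra that are monotone at a fixed rank. Second, when $\mu_1$ is not simple, subordination still implies Theorem 1(c), but we have no matching necessary condition. Third, Theorem 2 is proved only for convex polynomial potentials.

## Appendix A. The Optimal Error at Finite Rank (Proposition 1)

### A.1 A Limiting Hilbert Space

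We use [1, Theorem 1] with $\theta=0$ and with $(X,a)$ as side information.

**Fact 1.** Let $z_j=\Psi_j(W)f_j(z_{<j};X,a)$. Suppose each $\Psi_j$ is continuous with $\int\Psi_j\,d\mu=0$, and each $f_j$ is $C^1$ and Lipschitz. Let $(Z_j)$ be centered Gaussian, independent of $(\mathsf X,\mathsf A)$, with

$$\mathbb E[Z_iZ_j]=\mathbb E[F_iF_j]\int\Psi_i\Psi_j\,d\mu,\qquad F_j=f_j(Z_{<j};\mathsf X,\mathsf A).$$

If $\mathbb E\,\partial_if_j(Z_{<j};\mathsf X,\mathsf A)=0$ for all $i<j$, then $(z_{\le n},X,a)\xrightarrow{W_2}(Z_{\le n},\mathsf X,\mathsf A)$.

Let $\mathcal G$ be the closed span of an infinite i.i.d. standard Gaussian sequence independent of $(\mathsf X,\mathsf A)$. Put $\mathcal H=L^2(\sigma(\mathsf X,\mathsf A,\mathcal G))$ and $\mathcal N=\mathcal H\ominus\mathcal G$. Let $L_0^2(\mu)$ be the mean-zero functions.

Both $\mathcal G$ and $L^2_0(\mu)\otimes\mathcal N$ are separable and infinite-dimensional. Identify them by any unitary map, and identify $F\in\mathcal N$ with $1\otimes F$. Then $\mathcal H=L^2(\mu)\otimes\mathcal N$.

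Let $\mathsf W$ be multiplication by $\lambda$ in the first factor, and let

$$\mathsf Y=\mathsf W+\sum_i\theta_i\,\mathsf X_i\langle\mathsf X_i,\cdot\rangle.$$

The orthogonal subspaces $L^2(\mu)\otimes\mathsf X_i$ are invariant under $\mathsf Y$, and the spectral measure of $\mathsf Y$ at $\mathsf X_i$ is $\nu_{\theta_i}$. On the orthogonal complement of their sum, $\mathsf Y=\mathsf W$.

**Lemma 5.** Run an iterative algorithm in $\mathcal H$, with $(\mathsf Y,\mathsf A)$ in place of $(Y,a)$. The actual iterates and output converge in $W_2$, jointly with $(X,a)$, to the resulting random variables.

*Proof.* In Fact 1, Gaussian integration by parts gives $F_j\in\mathcal N$. We may therefore take $Z_j=\Psi_j\otimes F_j$.

Call a pair $\big(f(z_{\le n};X,a),\,f(Z_{\le n};\mathsf X,\mathsf A)\big)$ *elementary* if $f$ is $C^1$ and Lipschitz. Finitely many elementary pairs can be built on one sequence $(z_j)$, by concatenation. Write $u\sim U$ if for every $\epsilon>0$ some elementary pair $(u',U')$ has $\|U-U'\|\le\epsilon$ and $\mathbb P(\|u-u'\|>\epsilon\sqrt N)\to0$.

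By Fact 1, this relation implies joint $W_2$ convergence. It is preserved by $C^1$ Lipschitz row-wise maps and by limits.

It is also preserved by $(W,\mathsf W)$. Since these operators are bounded, it suffices to check elementary pairs. Write $f=\bar f+\sum_jb_jz_j$ with $b_j=\mathbb E\,\partial_jf$. Then

$$Wf=W\bar f+\sum_jb_j\,W\Psi_j(W)f_j.$$

Subtract the $\mu$-mean from each matrix function. Each term becomes a new iterate of the type in Fact 1, plus a multiple of $\bar f$ or $f_j$. The same identity holds in $\mathcal H$.

Finally, $u\sim U$ gives $x_i^\top u/N\to\langle\mathsf X_i,U\rangle$, so $Yu\sim\mathsf YU$. Uniform polynomial approximation extends this to $\Psi(Y)u\sim\Psi(\mathsf Y)U$. ∎

### A.2 Three Projection Identities

For a closed subspace $\mathcal V$ with orthogonal projection $P_{\mathcal V}$, let $e(\mathcal V)$ be the second moment matrix of $\mathsf X-P_{\mathcal V}\mathsf X$.

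**Lemma 6.** Let $\mathcal L\subset\operatorname{span}(\mathsf X)\oplus\mathcal G$ and $\mathcal M\subset\mathcal N$ be closed subspaces.

1. If $e(\mathcal L)=(I+s)^{-1}$, then $e\big(L^2(\sigma(\mathsf A,\mathcal L))\big)=\mathsf{mmse}(s)$.
2. If also $e(\mathcal M)=(I+\rho)^{-1}$, then $e(\overline{\mathcal M+\mathcal L})=(I+\rho+s)^{-1}$.
3. If $e(\mathcal M)=(I+\rho)^{-1}$ with $\rho\succ0$, then the closed span $\mathcal V$ of $\{\Psi(\mathsf Y)F:F\in\mathcal M,\ \Psi\text{ continuous}\}$ has $e(\mathcal V)=g_\mu(\rho)$.

*Proof.* (1) Put $U=(I+s)P_{\mathcal L}\mathsf X$. Then $\mathbb E[U\mathsf X^\top]=s$ and $\mathbb E[UU^\top]=s+s^2$. So $U=s\mathsf X+Z$, where $Z\in\mathcal G^r$ has covariance $s$.

An element of $\mathcal L$ orthogonal to $U$ is orthogonal to $\mathsf X$. It therefore lies in $\mathcal G$ and is orthogonal to $Z$. Such elements are jointly independent of $(\mathsf X,\mathsf A,U)$, which proves the claim.

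(2) Put $\xi=(I+\rho)(\mathsf X-P_{\mathcal M}\mathsf X)\in\mathcal N^r$, so that $\mathbb E[\xi\mathsf X^\top]=I$. Consider

$$\xi-Z=(I+\rho+s)\mathsf X-(I+\rho)P_{\mathcal M}\mathsf X-U.$$

Both $\xi$ and $Z$ are orthogonal to $\mathcal M$. Moreover, $\xi-\mathsf X$ is orthogonal to $\operatorname{span}(\mathsf X)\oplus\mathcal G$, and $\mathsf X-Z=(I+s)(\mathsf X-P_{\mathcal L}\mathsf X)$ is orthogonal to $\mathcal L$. So $\xi-Z$ is orthogonal to $\mathcal L$ as well.

The residual of $\mathsf X$ is therefore $(I+\rho+s)^{-1}(\xi-Z)$. Pairing it with $\mathsf X$ proves the claim.

(3) Write $\rho^{-1}(I+\rho)P_{\mathcal M}\mathsf X=\mathsf X+\zeta$. Then $\zeta\in\mathcal N^r$ is orthogonal to $\mathsf X$, and $\mathbb E[\zeta\zeta^\top]=\rho^{-1}$.

If $F\in\mathcal M$ is orthogonal to $P_{\mathcal M}\mathsf X$, it is orthogonal to $\mathsf X$ and to $\zeta$. Then $\Psi(\mathsf Y)F=\Psi\otimes F$ is orthogonal to $\mathsf X$ and to every $\Psi'(\mathsf Y)(\mathsf X_i+\zeta_i)$, so it can be discarded. Thus

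$$v^\top e(\mathcal V)v=\inf_\Psi\Big\|v^\top\mathsf X-\sum_i\Psi_i(\mathsf Y)(\mathsf X_i+\zeta_i)\Big\|^2=\inf_\Psi J_\mu(\Psi).$$

Lemma 2(1) finishes the proof. ∎

### A.3 Proof of Proposition 1

All σ-fields are completed. Start with $\mathcal L_0=\{0\}$ and define

$$\mathcal I_t=\sigma(\mathsf A,\mathcal L_t),\qquad\mathcal M_t=L^2(\mathcal I_{t-1})\cap\mathcal N,\qquad\mathcal L_t=\overline{\operatorname{span}}\Big\{\Psi(\mathsf Y)F:F\in\mathcal M_t,\ \textstyle\int\Psi\,d\mu=0\Big\}.$$

These objects increase with $t$. The invariant subspaces of $\mathsf Y$ described above show that $\mathcal L_t\subset\operatorname{span}(\mathsf X)\oplus\mathcal G$. We claim that

$$L^2(\mathcal I_{t-1})=\mathcal M_t+\mathcal L_{t-1}. \tag{12}$$

The space $P_{\mathcal G}\mathcal L_{t-1}$ is closed, because $\mathcal L_{t-1}+\operatorname{span}(\mathsf X)$ is closed. Its orthogonal complement in $\mathcal G$ is independent of $\mathcal I_{t-1}$. So each $U\in L^2(\mathcal I_{t-1})$ has $P_{\mathcal G}U=P_{\mathcal G}L$ for some $L\in\mathcal L_{t-1}$. Then $U-L\in\mathcal M_t$, which proves (12).

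Let $\mathcal V_t=\overline{\mathcal M_t+\mathcal L_t}$. This is the smallest closed $\mathsf Y$-invariant subspace containing $\mathcal M_t$. By (12), it is also the smallest one containing $L^2(\mathcal I_{t-1})$. It generates $\mathcal I_t$.

By induction, every variable produced in $t$ iterations lies in $L^2(\mathcal I_t)$. These variables are also dense in that space. Indeed, if this holds at time $t-1$, then $\mathsf A$ and the available products $\Psi(\math\mathsf Y)U$ generate $\mathcal I_t$. Smooth compactly supported functions of finitely many generators are dense.

By Lemma 5, it remains to show that $e(L^2(\mathcal I_t))=\mathsf{mmse}(s_t)$. We prove by induction that $e(\mathcal L_t)=(I+s_t)^{-1}$, which holds for $t=0$.

Assume this at time $t-1$. Lemma 6(1) and $L^2(\sigma(\mathsf A))\subset\mathcal M_t$ give

$$0\prec\mathsf{mmse}(s_{t-1})\preceq e(\mathcal M_t)\preceq\mathsf{mmse}(0)\prec I.$$

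So $e(\mathcal M_t)=(I+\rho)^{-1}$ for some $\rho\succ0$. By (12) and Lemma 6(2), $\rho=\rho_t$.

Next, Lemma 6(3) gives $e(\mathcal V_t)=g_\mu(\rho_t)\succ0$. So $e(\mathcal L_t)=(I+s)^{-1}$ for some $s\succeq0$, and Lemma 6(2) gives $s=s_t$. A last use of Lemma 6(1) completes the proof. ∎

## Appendix B. Comparison of Bayes Risks (Theorem 2)

Limits in this appendix are in probability. For $z\in\mathbb C^+$, rotational invariance gives $N^{-1}X^\top(z-W)^{-1}X\to S_\mu(z)I$. The Woodbury identity and (2) then give, for bounded continuous $f$,

$$\frac1NX^\top f(Y)X\to\operatorname{diag}\Big(\int f\,d\nu_{\theta_i}\Big)_{i\le r}. \tag{13}$$

The same limit holds for $Q^\top f(Y)Q$, where $Q=X(X^\top X)^{-1/2}$. Let $\mathbb O_Q$ be the group of orthogonal matrices $O$ with $OQ=Q$.

### B.1 Converting One Noise into Another: (a) Implies (b)

**Lemma 7.** Let $A,B$ be random symmetric matrices whose laws, given $(X,a)$, are invariant under conjugation by $\mathbb O_Q$. Suppose that:

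- their operator norms are bounded with probability tending to one;
- $\max_k|\lambda_k(A)-\lambda_k(B)|\to0$;
- $Q^\top f(A)Q$ and $Q^\top f(B)Q$ converge to $\int f\,d\boldsymbol\nu$ for all bounded continuous $f$, where $\boldsymbol\nu$ is a deterministic matrix-valued measure.

Then $A$ and $B$ can be coupled, given $(X,a)$, so that $\|A-B\|_{\rm op}\to0$.

*Proof.* Cover the spectra by finitely many disjoint intervals $I_b$ of length at most $\epsilon$, whose endpoints are not atoms of $\boldsymbol\nu$. Let $P_b$ and $P_b'$ project onto the eigenvectors of $A$ and of $B$ with indices in $\{k:\lambda_k(A)\in I_b\}$. These projections have equal ranks. Both $Q^\top P_bQ$ and $Q^\top P_b'Q$ tend to $\boldsymbol\nu(I_b)$.

Two $r$-tuples of vectors with equal Gram matrices, in spaces of equal dimension, are congruent. By compactness in dimension at most $r$, there are isometries $O_b:\operatorname{ran}P_b'\to\operatorname{ran}P_b$ with $O_bP_b'Q-P_bQ\to0$. Their direct sum $O'$ satisfies

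$$\|A-O'BO'^\top\|_{\rm op}\le2\epsilon+o(1),\qquad O'Q-Q\to0.$$

Multiplying $O'$ by an orthogonal matrix within $o(1)$ of the identity puts it in $\mathbb O_Q$. Since $\epsilon$ was arbitrary, $\min_{O\in\mathbb O_Q}\|A-OBO^\top\|_{\rm op}\to0$.

Take a measurable minimizer $O$. Conjugate both $A$ and $OBO^\top$ by one independent Haar element of $\mathbb O_Q$. By invariance, the resulting pair has the required marginals. ∎

**Spectral facts.** Order $\theta_1\ge\dots\ge\theta_r$, and let $\Sigma_j=\operatorname{supp}\mu_j$. Let $\ell^j_i$ be the solution of $\theta_iS_{\mu_j}(\ell)=1$ to the right of $\Sigma_j$. If there is none, let it be the right endpoint of $\Sigma_j$.

By [2, Theorem 2.1], $\lambda_i(Y_j)\to\ell^j_i$ for $i\le r$. By interlacing, the other eigenvalues are within $o(1)$ of $\Sigma_j$.

By (2) and (3), $\nu^j_{\theta_i}$ has support $\Sigma_j\cup\{\ell^j_i\}$. It has no atom in $\Sigma_j$. The only possible location is the right endpoint, and there $1-\theta_iS_{\mu_j}$ vanishes at most like a square root.

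Let $K$ be the weakly continuous kernel that (a) provides through Lemma 3. If $\nu K=\nu'$, then $K(\lambda,\operatorname{supp}\nu')=1$ on a closed set of full $\nu$-measure, and hence on $\operatorname{supp}\nu$. So $K(\lambda,\cdot)$ is supported in $\Sigma_2$ for $\lambda\in\Sigma_1$. Likewise, $K(\ell_i^1,\cdot)$ is supported in $\Sigma_2\cup\{\ell^2_i\}$.

**The map $\mathcal T_N$.** The bulk eigenvalues are resampled from $K$. An outlying eigenvector carries too much of the signal for resampling to average out, so we spread it over many directions instead.

Write $Y_1=\sum_k\lambda_ku_ku_k^\top$, giving the eigenvectors independent uniform signs. The eigenvalues are almost surely distinct.

1. For $i\le r$, set $\lambda_i'=\ell^2_i$. For $k>r$, draw $\lambda'_k$ independently from $K(\bar\lambda_k,\cdot)$, where $\bar\lambda_k$ is the point of $\Sigma_1$ nearest to $\lambda_k$. Put $\tilde Y=\sum_k\lambda'_ku_ku_k^\top$.
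2. Choose disjoint, uniformly random sets $T_1,\dots,T_r\subset\{r+1,\dots,N\}$ of size $\lfloor\sqrt N\rfloor$.
3. Push $K(\ell^1_i,\cdot)$ forward by the nearest-point map onto $\{\lambda'_k:k\in T_i\cup\{i\}\}$. Call the resulting weights $p_{ik}$, and put $w_i=\sum_k\sqrt{p_{ik}}\,u_k$.
4. Let $O$ be the product of the reflections sending $u_i$ to $w_i$, which act on mutually orthogonal subspaces. Return $Y'=O^\top\tilde YO$.

**Verification.** We apply Lemma 7 to $Y'$ and $Y_2$. The construction is equivariant, so the invariance condition holds.

The eigenvalues $\lambda_k'$ with $k>r$ lie in $\Sigma_2$, and their empirical law tends to $\mu_1K=\mu_2$. The quantile function of $\mu_2$ is continuous on $[0,1]$. Hence $\max_k|\lambda_k(Y')-\lambda_k(Y_2)|\to0$.

The points indexed by each $T_i$ also become dense in $\Sigma_2$. Therefore $w_i^\top f(\tilde Y)w_i\to Kf(\ell_i^1)$.

Put $q_k=Q^\top u_k$, so that $\sum_k|q_k|^2=r$. The sum of $|q_k|^2$ over $\bigcup_iT_i$ has expectation $O(N^{-1/2})$. The vectors $w_i$ lie in orthogonal $\tilde Y$-invariant subspaces, which are also orthogonal to the untouched $u_k$. Consequently

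$$Q^\top f(Y')Q=\sum_{i\le r}Kf(\ell^1_i)\,q_iq_i^\top+\sum_{k>r}f(\lambda'_k)\,q_kq_k^\top+o(1).$$

By (13) and the absence of atoms in $\Sigma_1$, we have $\max_{k>r}|q_k|\to0$. So the conditional variance of the last sum, given $(X,Y_1)$, tends to zero. Since $Kf$ is continuous,

$$Q^\top f(Y')Q=Q^\top(Kf)(Y_1)Q+o(1)\to\operatorname{diag}\Big(\int f\,d\nu^2_{\theta_i}\Big).$$

This is also the limit of $Q^\top f(Y_2)Q$. Lemma 7 gives (b). ∎

### B.2 Transferring the Posterior: (b) Implies (c)

Let $Y'=\mathcal T_N(Y_1)$ and $u=\sqrt\delta Xv+z$. Write $\gamma_X$ for the density of $u$ given $X$, and $\gamma_0$ for the standard Gaussian density. Conditioning reduces entropy, so

$$\mathrm I(X;u\mid Y_1,a)\le\mathrm I(X;u\mid Y',a). \tag{14}$$

Define

$$\mathcal U(\tilde X,Y)=\frac N2\Big[\operatorname{Tr}V_2\big(Y-\tilde X\Theta\tilde X^\top/N\big)-\operatorname{Tr}V_2(Y)\Big].$$

Then $\mathcal U/N$ is a fixed polynomial in the entries of finitely many matrices $\tilde X^\top Y^k\tilde X/N$. On the ball $\mathcal D=\{\|\tilde X\|_F^2\le2rN\}$, and for $Y$ of bounded norm, it is uniformly Lipschitz in $Y$ for the operator norm.

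Let $p_Y$ be the mixture of the densities $\gamma_{\tilde X}$ under the probability measure proportional to

$$1_{\mathcal D}(\tilde X)\,e^{-\mathcal U(\tilde X,Y)}\,\mathbb P(d\tilde X\mid a).$$

If this measure is zero, set $p_Y=\gamma_0$. Thus $p_{Y_2}$ is the density of $u$ given $Y_2$, $a$ and $X\in\mathcal D$.

Use the coupling in (b), with $z$ independent of everything else. For a constant $C$ and some $\epsilon_N\to0$, the event

$$G=\{X\in\mathcal D,\ \|Y_2\|_{\rm op}\le C,\ \|Y'-Y_2\|_{\rm op}\le\epsilon_N\}$$

has probability tending to one. On it, $p_{Y'}\ge e^{-o(N)}p_{Y_2}$ pointwise. With $\mathrm D$ denoting relative entropy, the variational bound for mutual information gives

$$\begin{aligned}\mathrm I(X;u\mid Y',a)&\le\mathbb E\,\mathrm D\big(\gamma_X\,\big\|\,\tfrac12p_{Y'}+\tfrac12\gamma_0\big)\\&\le\mathbb E\big[1_G\,\mathrm D(\gamma_X\|p_{Y_2})\big]+\tfrac\delta2\,\mathbb E\big[1_{G^c}\|Xv\|^2\big]+o(N).\end{aligned}$$

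The second term is $o(N)$, because $\|Xv\|^2/N$ is uniformly integrable. The first is at most $\mathrm I(X;u\mid Y_2,a,1_{X\in\mathcal D})$, which is at most $\mathrm I(X;u\mid Y_2,a)$.

The I-MMSE identity [21] states that $\mathrm I(X;u\mid Y_j,a)=\frac N2\int_0^\delta\mathcal B^j_N(v,s)\,ds$. The integrand is nonincreasing in $s$. Together with (14), this gives

$$\delta\,\mathcal B^1_N(v,\delta)\le\delta\,\mathcal B^2_N(v,0)+o(1).\qquad∎$$

### B.3 Gaussian Priors: (c) Implies (a)

**Lemma 8.** For the Gaussian prior with parameter $\rho$, $\mathcal B_N(v,0)\to v^\top g_\mu(\rho)v$.

*Proof.* Let $y=(\Phi+\rho)^{-1}v$ and $\Psi=\rho y$, and let $a_i$ be the columns of $a$. By (13) and the independence of $a-X$ from $(X,Y)$, the estimator $\sum_i\Psi_i(Y)a_i$ has limiting risk $J_\mu(\Psi)$. Lemma 2(1) gives the upper bound.

For the lower bound we use the Bayesian Cramér–Rao argument, conditionally on the data. The posterior density is proportional to $e^{-L}$, where

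$$L(X)=\tfrac N2\operatorname{Tr}V(Y-X\Theta X^\top/N)+\tfrac12\operatorname{Tr}\big(X(I+\rho)X^\top\big)-\operatorname{Tr}(X\rho\,a^\top).$$

Let $D_{ij}$ be the $N\times N$ blocks of its Hessian, and put $\xi=\sum_iy_i(Y)\nabla_{x_i}L$. Let $\hat x$ be the Bayes estimator of $Xv$. Integration by parts under the posterior gives

$$\mathbb E\langle Xv-\hat x,\xi\rangle=\mathbb E\operatorname{Tr}(v^\top y)(Y),\qquad\mathbb E\|\xi\|^2=\sum_{i,j}\mathbb E\operatorname{Tr}\big(y_i(Y)D_{ij}\,y_j(Y)\big). \tag{15}$$

Write $V'(\lambda)=\sum_nc_n\lambda^n$. Direct differentiation gives

$$D_{ij}=(I+\rho)_{ij}I_N-\delta_{ij}\theta_iV'(W)+\frac{\theta_i\theta_j}N\sum_nc_n\sum_{p+q=n-1}\Big[(x_j^\top W^qx_i)\,W^p+W^px_jx_i^\top W^q\Big].$$

We have $x_j^\top W^qx_i/N\to\delta_{ij}\int\lambda^q\,d\mu$. The terms $W^px_jx_i^\top W^q$ and the differences $Y^p-W^p$ have bounded rank. All relevant operator norms are bounded by polynomials in $\|W\|_{\rm op}$ and $\|X\|_F^2/N$, so normalized traces converge in expectation.

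By (5), $\mathbb E\|\xi\|^2/N\to\int y^\top(\Phi+\rho)y\,d\mu$. So both quantities in (15), divided by $N$, tend to $v^\top g_\mu(\rho)v$. The lower bound now follows from

$$\mathbb E\|Xv-\hat x\|^2\ge2\,\mathbb E\langle Xv-\hat x,\xi\rangle-\mathbb E\|\xi\|^2.\qquad∎$$

For a Gaussian prior, the side channel replaces $\rho$ by $\rho+\delta vv^\top$. Letting $\delta\downarrow0$ in (c) therefore gives $g_{\mu_1}\preceq g_{\mu_2}$, and Lemma 4 gives (a).

If (a) fails, Lemma 4 provides $\Theta,\rho,v$ with $v^\top g_{\mu_1}(\rho)v>v^\top g_{\mu_2}(\rho)v$. By Lemma 8, this is the last assertion of Theorem 2. ∎

## Appendix C. The Rank-One Model (Theorem 4)

Throughout, $r=1$ and $v=1$.

### C.1 Rank-Deficient Wishart Noise

Fix $\beta>0$, and put $\alpha=1/(1+\beta)$ and $\tau=\theta'/(1-\alpha)$. Let $\mu^*$ be the limiting spectrum of $\tau GG^\top/N$, where $G$ is an $N\times\lfloor\alpha N\rfloor$ standard Gaussian matrix. It has an atom of mass $1-\alpha$ at $0$, and a bulk with left edge $b>0$. Its Stieltjes transform $S$ satisfies the Marchenko–Pastur equation

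$$z=\frac1S+\frac{\alpha\tau}{1-\tau S}=\frac{1-\theta'S}{S(1-\tau S)}.$$

This equation implies $S-(1-\alpha)/z=\alpha S/(1-\theta'S)$. By (2),

$$\mu^*=(1-\alpha)\,\delta_0+\alpha\,\nu^*_{\theta'}. \tag{16}$$

So at strength $\theta'$ the signal is spread evenly over the bulk.

Let $\mu^\epsilon$ be the free convolution of $\mu^*$ with the semicircle law of variance $\epsilon$. By [14], it has a compactly supported, $1/3$-Hölder density, and $S_{\mu^\epsilon}(z)=S(z-\epsilon S_{\mu^\epsilon}(z))$. As $\epsilon\to0$, $\mu^\epsilon\to\mu^*$ and $\nu^\epsilon_\theta\to\nu^*_\theta$ weakly.

**Lemma 9.** For the noise $\mu^\epsilon$, we have $\mathcal F_1(\rho;\theta')\le\beta\rho$ for all $\rho>0$. For each compact $C\subset(0,\infty)$ there is $\kappa>0$ such that $\mathcal F_1(\rho;\theta)\ge\beta\rho+\kappa$ on $C$, for all small $\epsilon$.

*Proof.* Put $\bar g=\alpha/(\alpha+\rho)$, so that $1/\bar g-1-\rho=\beta\rho$. At strength $\theta'$, (16) gives

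$$J_{\mu^*}(\Psi)\ge\int\Big[(1-\Psi)^2+\frac\alpha\rho\Psi^2\Big]d\nu^*_{\theta'}\ge\bar g.$$

Lemmas 2 and 3 give $g_{\mu^\epsilon}(\rho)\ge\bar g$, which is the first claim.

At strength $\theta$, the function $S/(1-\theta S)$ is analytic near $(-\infty,0]$. So $\nu^*_\theta$ has compact support in $(0,\infty)$. Choose a bounded continuous $\Psi_0$ that vanishes at $0$ and equals $1-\bar g$ on the supports of $\nu^*_\theta$ and $\nu^*_{\theta'}$.

Then $J_{\mu^*}(\Psi_0)=\bar g$. The derivative of $J_{\mu^*}$ at $\Psi_0$ in the direction $\lambda\mapsto\lambda$, truncated far from the supports, is

$$2\bar g\Big(\int\lambda\,d\nu^*_{\theta'}-\int\lambda\,d\nu^*_\theta\Big)=2\bar g\,(\theta'-\theta)\ne0.$$

Hence some bounded continuous $\Psi$ has $J_{\mu^*}(\Psi)<\bar g$. By weak convergence, this strict inequality persists, with a fixed margin, for $\mu^\epsilon$ with small $\epsilon$ and for nearby $\rho$. A finite cover of $C$ completes the proof. ∎

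### C.2 Proof of Theorem 4

Write $s_t$ and $s_t'$ for the sequences (6) at strengths $\theta$ and $\theta'$. Both are nondecreasing, by Lemma 2(2).

*Part 1.* Take $\beta=1/\mathcal F_2(1)$ and $C=[\mathcal F_2(0),\mathcal F_2(1)]$. By Lemma 9 and induction, $s'_t\le1$ for all $t$. If $s_{t-1}\ge s'_{t-1}$, then

$$s_t\ge\mathcal F_1\big(\mathcal F_2(s'_{t-1});\theta\big)\ge\beta\mathcal F_2(s'_{t-1})+\kappa\ge s'_t+\kappa.$$

So $s_t\ge s_t'+\kappa$ for all $t\ge1$. By (9), $\mathcal E_t(\theta,\mu^\epsilon)^{-1}\ge\mathcal E_t(\theta',\mu^\epsilon)^{-1}+\kappa$. Since $\mathcal E_t(\theta',\mu^\epsilon)\ge\mathsf{mmse}(1)>0$, the gap is bounded below uniformly in $t$.

*Part 2.* Rounding to the nearest value of $\mathsf X$ shows that $\mathsf{mmse}(s)$ decays exponentially. The continuous function $s/\mathcal F_2(s)$ therefore attains a positive maximum at some finite $s_*$. Take $\beta$ to be this maximum.

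Since $\beta\mathcal F_2(s_*)=s_*$, Lemma 9 gives $s_t'\le s_*$ for all $t$ and $\epsilon$. Put $c_0=\mathsf{mmse}(s_*)$.

Choose $L$ with $\mathsf{mmse}(L)\le\eta$, and let $C=[\mathcal F_2(0),\mathcal F_2(L)]$. For small $\epsilon$, and as long as $s_{t-1}\le L$,

$$s_t\ge\beta\mathcal F_2(s_{t-1})+\kappa\ge s_{t-1}+\kappa.$$

So $s_t$ eventually exceeds $L$.

*Part 3.* Let $f\in L^2(\mu)$ have mean $1$ and variance $\sigma^2$. Put $q(\theta)=\int f^2\phi_\theta\,d\mu-1$. This function is convex, and $q(0)=\sigma^2$. It is nonnegative by Cauchy–Schwarz, since (3) gives $\int\phi_\theta^{-1}d\mu\le1$. Therefore

$$q(\theta)+\rho\sigma^2\le\max\{\sigma^2,q(\theta')\}+\rho\sigma^2\le\frac{1+\rho}\rho\big(q(\theta')+\rho\sigma^2\big).$$

Minimizing over $f$ and using (8) proves the bound.

For sharpness, keep $\mu^*$ fixed and let $\theta\to0$. Take a continuous function equal to $1$ on $(-\infty,b/2]$ and to $\rho/(1+\rho)$ on $[b,\infty)$. Modify it near $0$, away from the support of $\nu^*_\theta$, so that it vanishes at $0$. Call the result $\Psi_\theta$. Since $\nu^*_\theta\to\mu^*$ weakly,

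$$J_{\mu^*}(\Psi_\theta)\to\frac{\alpha}{(1+\rho)^2}+\frac{\alpha\rho}{(1+\rho)^2}=\frac\alpha{1+\rho}.$$

Taking first $\theta$ and then $\epsilon$ small gives $\mathcal F_1(\rho;\theta)\ge\beta(1+\rho)-o(1)$ for the noise $\mu^\epsilon$. For the same noise, Lemma 9 gives $\mathcal F_1(\rho;\theta')\le\beta\rho$. ∎
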